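# How Much Standardized Data Do Opportunistic Counts Need? Exact Exponents for Integer Abundances

Claude

*Autonomous unpublished manuscript*

## Abstract

Opportunistic species counts confound abundance with observational effort. Giraud, Calenge, Coron and Julliard separate the two with a standardized survey. We determine how far their results can be improved by using the fact that abundances are integers. We keep their Poisson model and suppose that each individual is recorded on average between $t$ and $T$ times. Abundances are assumed independent, with unknown laws that give a fixed minimal weight to small consecutive integers.

A single opportunistic dataset then determines the observational bias, even with $H$ unrecorded habitat types. For $I$ species and $J$ sites, the minimax mean squared error is $(H/\min(I,J))^{\omega(t)+o(1)}$. The exponent is the maximum of an explicit harmonic measure. It lies between $\tanh t$ and $t$, and it equals $1$ exactly when $t\ge\pi$.

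The same exponent decides when a survey is useful. Consider one site with $I$ equally detectable species, whose abundances are identically distributed with bounded second moment, and a survey with about $I^\gamma$ records, $0<\gamma<1$. For an abundant focal species, the variance formula of Giraud et al. is asymptotically minimax, constant included, if $\gamma>\omega(t)$. If $\gamma<\omega(t)$, it can be improved by the factor $I^{\omega(t)-\gamma+o(1)}$, and by no more.

## 1 Introduction

Citizen science programs produce many records, but seldom document the effort behind them. A high count may reflect a large population or a heavily visited site. The usual remedy is to calibrate the counts against a survey whose effort is known.

Giraud et al. (2016) developed such a calibration for many species at once. Their analysis has three limits.

- An opportunistic dataset alone identifies no relative abundance.
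- The relative variance cannot fall below $1/m$ with their estimator, where $m$ is the expected number of standardized records at the site.
- The bias must be the product of a species term and a site term. This generally fails when unrecorded habitat types are visited in different proportions at different sites.

Coron et al. (2018) relaxed the third limit by using habitat maps, while keeping the survey. Fithian et al. (2015) combine a survey with a covariate model of the bias. Without a survey, N-mixture models use replicated counts (Royle, 2004) or covariates (Sólymos et al., 2012), together with a parametric abundance law. Their sensitivity to these choices is documented by Knape and Korner-Nievergelt (2015) and Barker et al. (2018).

Our purpose is to find out which of the three limits are intrinsic. In the model of Giraud et al., an abundance is a number of individuals, and an individual can be recorded repeatedly. An expected count is therefore an integer multiple of the unknown bias. We determine the exact exponent at which this lattice can be recovered from Poisson counts with nonparametric abundance laws. For independent abundances satisfying an aperiodicity condition, the first and third limits disappear (Theorem 1). In a single-site setting, the second is intrinsic above a critical survey size and not below it (Theorem 2). The lower bounds come from a construction of two communities which give almost the same counts under different efforts.

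The search for a common quantum in noisy measurements goes back to Broadbent (1955) and Kendall (1974). Poisson abundances give the parametric Type A law of Neyman (1939). The closest mathematical work treats a *known* sampling rate. Wu and Yang (2018) use integrality to estimate the number of colors in an urn, with an exponent determined up to constant factors. Polyanskiy and Wu (2019) and Jana et al. (2020) obtain sharp rates by viewing generating functions as bounded analytic functions, and we borrow this viewpoint. Here the sampling rate is itself unknown. This creates a branch cut, and the jump across the cut carries the information. To our knowledge, the resulting rates are new.

## 2 Statistical modeling

### 2.1 Count modeling

Let $N_{ij}\in\mathbb N=\{0,1,\dots\}$ be the number of individuals of species $i\le I$ at site $j\le J$. The opportunistic count satisfies
$$X_{ij}\mid N_{ij}\sim\mathrm{Poisson}(N_{ij}O_{ij}),\qquad O_{ij}=\sum_{h=1}^H P_{ih}E_{jh}.\tag{1}$$
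The bias $O_{ij}$ is the mean number of records per individual. The detection rates $P_{ih}\ge0$ and the efforts $E_{jh}\ge 0$ are unknown, and the habitat type $h$ of a record is not observed. The case $H=1$ is the model of Giraud et al. (2016). General $H$ is their Example 3 without its homogeneity condition.

Fix $0<t<T$. We write $\mathcal O_H$ for the set of matrices $O$ of the form (1) with all entries in $[t,T]$.

### 2.2 Assumption on the abundances

The pairs $(N,O)$ and $(2N,O/2)$ give the same counts, so some aperiodicity is necessary. Fix an integer $M\ge1$ and $0<\delta\le1/4$. Let $\mathcal A$ be the set of laws $\nu$ on $\mathbb N$ such that
$$\sum_{k=0}^{M-1}\min(\nu_k,\nu_{k+1})\ge\delta.\tag{2}$$
Conditions of this type are familiar from local limit theorems. The set $\mathcal A$ is convex and involves no moment condition. For $\mu\ge1$, let $\mathcal A_\mu$ be the subset of laws with second moment at most $\mu$.

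We assume that the pairs $(N_{ij},X_{ij})$ are independent and that each $N_{ij}$ has a law in $\mathcal A$. These $IJ$ laws are unknown and may all differ.

**Example 1 (usual families).** Poisson, negative binomial and log-series laws satisfy (2) for some $M$ and $\delta$, uniformly over compact sets of interior parameter values.

**Example 2 (occasional large populations).** Suppose that $N$ takes each of the values $3$ and $4$ with probability at least $\delta$. Then (2) holds with $M=4$, whatever the rest of the law.

### 2.3 Identifiability

Let $Q_{\tau,\nu}$ be the law of a $\mathrm{Poisson}(\tau N)$ count with $N\sim\nu$, and let $\mathcal Q_\tau=\{Q_{\tau,\nu}:\nu\in\mathcal A\}$. The difficulty of the problem depends on how fast these convex sets separate as $\tau$ varies.

Let $\mathbb D$ be the open unit disc. For $t<\pi$, the set
$$K_t=\{e^{t(z-1)}:|z|\le1\}$$
is a closed Jordan domain. It meets the unit circle only at $1$, and it avoids $[-1,0]$. Let $u_t$ be the bounded harmonic function on $\Omega_t=\mathbb D\setminus K_t$ with boundary values $1$ on $\partial K_t\setminus\{1\}$ and $0$ on $\partial\mathbb D\setminus\{1\}$. Define
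$$\omega(t)=\max_{-1<x\le0}u_t(x)\quad\text{for }t<\pi,\qquad \omega(t)=1\quad\text{for }t\ge\pi.$$

**Lemma 1.** *The function $\omega$ is continuous and nondecreasing, and $\tanh t\le\omega(t)\le t$. Moreover, $\omega(t)<1$ if and only if $t<\pi$.*

**Proposition 1.**

*(a) If $a>1/\omega(t)$, there is $c_a>0$ such that, for all $\tau,\tau'\in[t,T]$ and $\nu,\nu'\in\mathcal A$,*
$$\|Q_{\tau,\nu}-Q_{\tau',\nu'}\|_1\ge 2c_a|\tau-\tau'|^a.$$

*(b) If $0<a<1/\omega(t)$, there are $\eta_0,C>0$ with the following property. For each $\tau'\in[t,t+\eta_0]$ there is $\nu'\in\mathcal A_1$ such that, for each $\tau\in[t,\tau']$, some $\nu\in\mathcal A_1$ satisfies*
$$\chi^2(Q_{\tau,\nu}\,\|\,Q_{\tau',\nu'})\le C(\tau'-\tau)^{2a}.$$

All proofs are in Appendix B.

### 2.4 Estimation via pairwise tests

We use the testing method of Le Cam and Birgé (see Birgé, 2006). Fix $a>1/\omega(t)$ and put $g(\tau,\tau')=c_a|\tau-\tau'|^a$.

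For $\tau<\tau'$, Proposition 1(a) and the Hahn–Banach theorem in $\ell^1$ provide a function $\phi_{\tau,\tau'}$ on $\mathbb N$, with values in an interval of length $2$, whose mean is at least $g(\tau,\tau')$ throughout $\mathcal Q_\tau$ and at most $-g(\tau,\tau')$ throughout $\mathcal Q_{\tau'}$. Set $\phi_{\tau',\tau}=-\phi_{\tau,\tau'}$ and $\phi_{\tau,\tau}=0$. For two candidate matrices $A$ and $B$, let
$$S(A,B)=\sum_{i,j}g(A_{ij},B_{ij})\,\phi_{A_{ij},B_{ij}}(X_{ij}),\qquad d(A,B)^2=\sum_{i,j}g(A_{ij},B_{ij})^2 .$$
Given a finite set $\mathcal N$ of candidates, the estimator is
$$\widehat O\in\operatorname*{argmin}_{A\in\mathcal N}\ \mathrm{crit}(A),\qquad \mathrm{crit}(A)=\max\{d(A,B):B\in\mathcal N,\ S(A,B)\le0\}.\tag{3}$$

## 3 Theoretical gain and its limits

### 3.1 A single opportunistic dataset

Model (1) is an approximation, so we allow a tolerance $b\in[0,1]$. The counts are independent, and the law of $X_{ij}$ is within $\ell^1$ distance $b$ of an element of $\mathcal Q_{O_{ij}}$. The exact model is $b=0$. Let
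$$\mathcal R=\inf_{\widehat O}\ \sup\ \frac1{IJ}\sum_{i,j}\mathbf E(\widehat O_{ij}-O_{ij})^2,$$
where the supremum is over $O\in\mathcal O_H$ and all such laws.

**Theorem 1.** *Let $n=\min(I,J)/H\ge1$. For every $\varepsilon>0$ there are $c,C>0$, depending only on $t,T,M,\delta,\varepsilon$, such that*
$$c\,(n^{-1}+b^2)^{\omega(t)+\varepsilon}\ \le\ \mathcal R\ \le\ C\,(n^{-1}+b^2)^{\omega(t)-\varepsilon}.$$
*The upper bound is attained by an estimator of the form (3).*

For $b=0$, the rate is thus polynomial for every fixed $t>0$, even when most individuals are never recorded.

The theorem also gives access to absolute population sizes. Suppose that (1) holds exactly and that the abundance laws lie in $\mathcal A_\mu$. Then $\widehat N_{ij}=X_{ij}/\widehat O_{ij}$ satisfies
$$\frac1J\sum_j\mathbf E\Big|\frac1I\sum_i(\widehat N_{ij}-N_{ij})\Big|\le C\,n^{-(\omega(t)-\varepsilon)/2},\tag{4}$$
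with $C$ now depending on $\mu$ too. The same bound holds with species and sites exchanged.

When $H=1$, the column means of $\widehat O$ estimate the efforts $E_j$ up to a common factor, with no larger mean squared error. They can then calibrate further species for which (2) fails, such as species that are common everywhere.

### 3.2 The critical size of a standardized survey

Consider one site and equally detectable species. The abundances $N_1,\dots,N_I$ are independent, with common unknown law $\nu\in\mathcal A_\mu$. Given the abundances, we observe independent counts
$$X_i\sim\mathrm{Poisson}(\tau N_i),\qquad Y_i\sim\mathrm{Poisson}(sN_i),\qquad X_0\sim\mathrm{Poisson}(\tau N_0).$$
The opportunistic intensity $\tau\in[t,T]$ is unknown. The standardized intensity $s=I^{\gamma-1}$ is known, with $0<\gamma<1$. The target is the nonrandom integer $N_0\ge I$, the abundance of a focal species which the survey does not monitor. Taking $N_0\ge I$ ensures that its own Poisson noise does not hide the calibration error.

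The expected number of standardized records is $m=sI\,\mathbf EN_1$, which lies between $\delta I^\gamma$ and $\sqrt\mu\,I^\gamma$. The estimator of Giraud et al. (2016, Section 3.2) is here
$$\widehat N_0=X_0\widehat\vartheta,\qquad \widehat\vartheta=\frac{\sum_{i\ge1}Y_i}{s\sum_{i\ge1}X_i}.\tag{5}$$
We project $\widehat\vartheta$ onto $[1/T,1/t]$, and set it to $1/t$ if the denominator vanishes. Their formula gives the relative variance $1/m$ when the opportunistic data dominate. The room for improvement is therefore measured by
$$V_I=\inf_{\widehat N_0}\ \sup_{\tau,\nu,N_0}\ m\,\mathbf E\big(\widehat N_0/N_0-1\big)^2 .$$

**Theorem 2.** *In this setting, let $I\to\infty$.*

*(i) If $\gamma>\omega(t)$, then $V_I\to1$, and the estimator (5) is asymptotically minimax.*

*(ii) If $\gamma\le\omega(t)$, then $V_I=I^{\gamma-\omega(t)+o(1)}$. For each $\varepsilon>0$, this is attained within a factor $O(I^\varepsilon)$ by an estimator that ignores the survey.*

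## 4 Illustration

A simple identity shows where the information comes from. Let $X\sim\mathrm{Poisson}(\tau N)$, and let $\tau_1$ be a trial value. Evaluating the generating function at $\mathrm i\pi/\tau_1$ and taking imaginary parts gives
$$\mathbf E\Big[\Big(\frac\pi{\tau_1}\Big)^X\sin\frac{\pi X}2\ \Big|\ N\Big]=e^{-\tau N}\sin\frac{\pi N\tau}{\tau_1}.$$
At $\tau_1=\tau$, the right side vanishes for every integer $N$. This is an estimating equation for the effort which does not involve the abundance law. The statistic is bounded precisely when $\tau_1\ge\pi$. Theorem 1 shows that no method retains the parametric exponent below this value.

Lemma 1 gives the following values.

| Minimal records per individual, $t$ | Exponent $\omega(t)$ |
|---|---|
| $0.1$ | between $0.0996$ and $0.1$ |
| $0.5$ | between $0.462$ and $0.5$ |
| $1$ | at least $0.761$, less than $1$ |
| $2$ | at least $0.964$, less than $1$ |
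| $\pi$ or more | $1$ |

For example, take $t=0.5$ in Theorem 2. A survey with about $I^{0.4}$ records does not improve the minimax exponent. With about $I^{0.6}$ records, the estimator (5) is asymptotically optimal.

## 5 Discussion

### 5.1 Overview

The non-identifiability argument of Giraud et al. treats abundances as free positive reals, and it is correct in that setting. For random integer abundances satisfying (2), the opportunistic counts of $I$ equally detectable species are worth about $I^{\omega(t)}$ standardized records. At the level of exponents, combining the two sources of calibration does no better than using the better one.

### 5.2 Limitations and extensions

The results identify exponents for fixed $t$ and large tables. The constants are not explicit, and we claim no gain for a dataset with a few dozen species. The estimator of Theorem 1 searches a set whose size is exponential in $H(I+J)$. An efficient version remains to be found.

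Condition (2) requires small local populations, and the model treats each population as fixed during the recording period. Departures from the Poisson law are costly when $t$ is small: a tolerance $b$ forces an error of order $b^{\omega(t)+o(1)}$. This is a good reason to keep a survey in practice.

Finally, Theorem 1 shows that $O$ cannot be estimated uniformly consistently when $J$ stays bounded. We have not determined the rate for the ratios $E_j/E_1$ in that regime.

## Appendix A. Link with other counting processes

Giraud et al. derive the Poisson law from independent detection events, one for each individual and visit. Suppose that, given $N_{ij}$, their probabilities sum to $N_{ij}O_{ij}$ and are at most $p$. A sum of independent Bernoulli variables with means $p_v$ is within total variation distance $\sum p_v^2/\sum p_v$ of the Poisson law with the same mean (Barbour and Hall, 1984). The upper bound of Theorem 1 therefore applies with $b=2p$.

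Repeated recording is essential. Suppose instead that each individual is recorded at most once, and let $p\le1/2$. A Bernoulli$(1/2)$ abundance with detection probability $p$ gives the same count law as a Bernoulli$(1/4)$ abundance with detection probability $2p$. Both abundance laws satisfy (2).

## Appendix B. Mathematical proofs

The positive constants $c$ and $C$ may change from line to line. They depend only on $t,T,M,\delta,\mu$ and the fixed exponents.

### B.1 Proof of Lemma 1

We use the maximum principle in the form that allows finitely many exceptional boundary points, for superharmonic functions bounded below. Let $t<\pi$ and $D_t=\{\xi:|\xi-t|\le t\}$, so that $K_t=e^{-D_t}$. The strict maximum principle gives $0<\omega(t)<1$. The discs $D_t$ increase with $t$, and hence so do $u_t$ and $\omega(t)$.

*Continuity.* Extended by $1$ on $K_t$, the function $u_t$ is superharmonic in $\mathbb D$. On $\{\operatorname{Re}\xi>0\}\setminus D_t$, comparison of boundary values gives
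$$u_t(e^{-\xi})\ge\operatorname{Re}(2t/\xi).$$
For $t<t'<\pi$, the right side equals $t/t'$ on $\partial D_{t'}\setminus\{0\}$. Hence $u_t\ge(t/t')u_{t'}$ on $\Omega_{t'}$, and $\omega(t)\ge(t/t')\omega(t')$. Taking $\xi=\pi+\mathrm i\pi$ also gives $\omega(t)\ge t/\pi$. Together with monotonicity, these bounds prove continuity, including at $\pi$.

*The two bounds.* For $w=e^{-x-\mathrm iy}$ with $x>0$ and $|y|\le\pi$, put
$$A(w)=\operatorname{Re}\frac{1+w}{1-w}=\frac{\sinh x}{\cosh x-\cos y}.$$
We have $\cosh x-1\le (x\sinh x)/2$ and $1-\cos y\le y^2(\sinh x)/(2x)$. Thus $A\ge2x/(x^2+y^2)$, which equals $1/t$ on $\partial K_t$. Hence $u_t\le tA$, and $A\le1$ on $(-1,0]$.

On $\Omega_t$ we have $t^2\le(x-t)^2+y^2$. The derivative of $v\mapsto\log\cosh\sqrt v$ is at most $1/2$, so $\cosh t\le e^{y^2/2}\cosh(x-t)$. Since $\cos y\le e^{-y^2/2}$, we get $\cos y\cosh t\le\cosh(x-t)$. This is equivalent to $A\le\coth t$. Therefore $u_t\ge A\tanh t$, and $\omega(t)\ge u_t(0)\ge\tanh t$. ∎

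**A holomorphic weight.** The domain $\Omega_t$ is simply connected, because $K_t$ touches the unit circle. So $u_t=\operatorname{Re}\Phi_t$ with $\Phi_t$ holomorphic. By symmetry, we can take $\Phi_t$ real on $(-1,0]$. By Schwarz reflection, $\Phi_t$ is continuous up to the boundary except at $1$.

For each $\lambda\ge0$, the functions $e^{\pm\lambda\Phi_t}$ are bounded. The applications of Cauchy's theorem below are justified by deleting a small disc around $1$ and letting its radius tend to zero. Such weights are the classical device of Carleman, Goluzin and Krylov (see Aizenberg, 1993).

We write $\mathbb D'=\mathbb D\setminus(-1,0]$ and use the principal branch of $w^\theta$ on $\mathbb D'$. The jump of a function across the slit is $[f](x)=f(x+\mathrm i0)-f(x-\mathrm i0)$.

### B.2 Proof of Proposition 1(a)

We may assume $t<\pi$. Otherwise, replace $t$ by some $t_0<\pi$ with $1/\omega(t_0)<a$. Write $\omega=\omega(t)$.

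Let $\tau<\tau'$ and $\theta=\tau'/\tau=1+\eta$. Let $\Delta$ be the $\ell^1$ distance in the statement, and let $G$ and $\widetilde G$ be the generating functions of $\nu$ and $\nu'$. Then
$$|G(e^{\tau(z-1)})-\widetilde G(e^{\tau'(z-1)})|\le\Delta\qquad(|z|\le1).\tag{6}$$

We use the following compactness property twice. Every sequence in $\mathcal A$ has a subsequence converging termwise to a measure of mass at most $1$ that still satisfies (2). The generating functions and their derivatives then converge locally uniformly in $\mathbb D$.

**Step 1: $\eta$ bounded below.** Suppose that $\Delta\to0$ along a sequence with $\eta\ge\eta_1>0$. Pass to a subsequential limit in (6), for $0\le z<1$. We obtain $\tau<\tau'$ and two measures $\sum_k\nu_k\delta_{k\tau}$ and $\sum_k\nu'_k\delta_{k\tau'}$ with the same Laplace transform on $(0,1]$. These measures are equal. By (2), they have two atoms at distance $\tau$, which is impossible on $\tau'\mathbb N$.

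So $\Delta$ is bounded below when $\eta\ge\eta_1$. It remains to treat small $\eta$.

**Step 2: the jump.** The function $F(w)=G(w)-\widetilde G(w^\theta)$ is holomorphic on $\mathbb D'$, and $|F|\le2$. It is continuous up to the unit circle and up to each side of the slit. Since $D_t\subset D_\tau$, (6) gives $|F|\le\Delta$ on $K_t$.

Choose $\kappa>0$ with $6\kappa\le\omega$ and $a(\omega-3\kappa)\ge1$. Choose $x_0\in(0,1)$ with $u_t\le\kappa$ on $(-1,-x_0]$. Choose a nondegenerate interval $\Gamma\subset[-x_0,0]$ on which $u_t\ge\omega-\kappa$.

Put $v(x)=x\widetilde G'(x)$. For $x\in[-x_0,0)$, Taylor's formula in $\eta$ gives
$$[F](x)=-2\mathrm i\operatorname{Im}\widetilde G\big(xe^{\eta(\log|x|+\mathrm i\pi)}\big)=-2\pi\mathrm i\,\eta\,v(x)+O(\eta^2).$$
The remainder is uniform, because $|x|(\log^2|x|+\pi^2)$ is bounded, as are $\widetilde G'$ and $\widetilde G''$ on $|w|\le x_0$.

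We also have $\int_\Gamma v^2\ge c$, uniformly over $\nu'\in\mathcal A$. Otherwise compactness would give a constant generating function whose coefficients satisfy (2).

**Step 3: a contour integral.** Define $\lambda$ by $\eta=e^{-\lambda(\omega-3\kappa)}$. Let $p(w)=\sum_{k\le C_1\lambda}k\nu'_kw^k$. For a large constant $C_1$ and small $\eta$, we have $|p-v|\le\eta$ on $[-x_0,0]$. Also $|p|\le C_1\lambda$ on $\overline{\mathbb D}$.

Apply Cauchy's theorem to $Fp\,e^{\lambda\Phi_t}$ on $\Omega_t\setminus(-1,0]$. The weight has modulus $1$ on the unit circle and $e^\lambda$ on $\partial K_t$, so
$$\Big|\int_{-1}^0[F](x)\,p(x)\,e^{\lambda u_t(x)}dx\Big|\le C\lambda(1+\Delta e^\lambda).$$
On $[-x_0,0]$ we have $[F]p=-2\pi\mathrm i\,\eta v^2+O(\eta^2)$. The rest of the slit contributes $O(\lambda e^{\lambda\kappa})$. Consequently
$$c\,\eta e^{\lambda(\omega-\kappa)}\le C\eta^2e^{\lambda\omega}+C\lambda e^{\lambda\kappa}+C\lambda\Delta e^\lambda.$$
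The left side equals $ce^{2\lambda\kappa}$, while $\eta^2e^{\lambda\omega}=e^{-\lambda(\omega-6\kappa)}\le1$. For large $\lambda$, this forces
$$\Delta\ge e^{-\lambda}=\eta^{1/(\omega-3\kappa)}\ge\eta^a\ge(|\tau-\tau'|/T)^a.\qquad∎$$

### B.3 Proof of Proposition 1(b)

We first show that a function with a cut can be imitated on compact subsets of the interior of $K_\sigma$ by a power series with controlled coefficients.

**Lemma 2.** *Let $\sigma<\pi$, and let $L$ be a compact subset of the interior of $K_\sigma$. Let $f$ be holomorphic on $\mathbb D'$, continuous up to the circle and up to each side of the slit, with $|f|\le1$. For every $\lambda\ge0$ there is a series $h(w)=\sum_{k\ge0}h_kw^k$ with*
$$\sup_k|h_k|\le Ce^{\lambda\omega(\sigma)},\qquad\sup_L|f-h|\le Ce^{-\lambda(1-\omega(\sigma))},$$
*where $C$ depends only on $\sigma$ and $L$.*

*Proof.* For $w\in L$, Cauchy's formula in $\mathbb D'$ reads
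$$f(w)=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}\frac{f(\zeta)}{\zeta-w}d\zeta+\frac1{2\pi\mathrm i}\int_{-1}^0\frac{[f](x)}{x-w}dx.$$
For $x\in(-1,0)$, Cauchy's formula in $\Omega_\sigma$ gives
$$\frac1{x-w}=\frac1{2\pi\mathrm i}\Big(\oint_{\partial\mathbb D}-\oint_{\partial K_\sigma}\Big)\frac{e^{\lambda(\Phi_\sigma(x)-\Phi_\sigma(\zeta))}}{(\zeta-w)(\zeta-x)}\,d\zeta.$$
Insert the second formula into the first. The curve $\partial K_\sigma$ is at positive distance from $L$ and from $[-1,0]$, so it contributes $O(e^{\lambda(\omega(\sigma)-1)})$. What remains is
$$h(w)=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}\frac{\psi(\zeta)}{\zeta-w}d\zeta,\qquad\psi(\zeta)=f(\zeta)+\frac1{2\pi\mathrm i}\int_{-1}^0\frac{[f](x)\,e^{\lambda(\Phi_\sigma(x)-\Phi_\sigma(\zeta))}}{\zeta-x}dx.$$
The kernel $1/|\zeta-x|$ is integrable on $\partial\mathbb D\times[-1,0]$. Hence $|h_k|\le\|\psi\|_{L^1}\le Ce^{\lambda\omega(\sigma)}$. ∎

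We now prove Proposition 1(b). If $t\ge\pi$, take $\nu=\nu'=\mathrm{Bernoulli}(1/2)$. The divergence is then at most $e^{(\tau'-\tau)^2/\tau'}-1$, which suffices because $a<1$. From now on, let $t<\pi$.

**Step 1: the reference law.** By Lemma 1, we can choose $\beta>0$ such that $\sigma=t(1+\beta)^2<\pi$ and $a<1/\omega(\sigma)$. Put $r=1+\beta/2$, so that $r<1+\beta<r^2$. Choose $\rho\in(0,1/4]$ with $2\rho\sum_kk^2e^{-\beta tk}\le1/4$. Take $\eta_0\le t\min(\beta,1/2)$. With $q=e^{-\beta\tau'}$, define
$$\nu'_k=\tfrac{1-\rho}2\mathbf 1_{k\le1}+\rho(1-q)q^k.$$
This law belongs to $\mathcal A_1$. Keeping only the term $k=\lceil x/((1+\beta)\tau')\rceil$ of the mixture and using Stirling's formula, we get, for all $x\in\mathbb N$,
$$Q_{\tau',\nu'}(x)\ge c\,\frac{e^{-x}x^x}{(1+\beta)^x\,x!}\ge\frac{c\,(1+\beta)^{-x}}{\sqrt{x+1}}\ge c\,r^{-2x}.\tag{7}$$

**Step 2: changing the lattice.** If $\tau=\tau'$, take $\nu=\nu'$. Otherwise let $\theta=\tau'/\tau=1+\eta\le3/2$, $R=e^{\beta\tau}$ and $\alpha=\rho(1-q)/\theta$. Note that $c\le\alpha\le\rho$.

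For $|z|\le r$, put $w=e^{-\tau(1+\beta-z)}$. The point $\tau(1+\beta-z)$ lies in the interior of $D_{\tau(1+\beta)}\subset D_\sigma$. So, as $z$ and $\tau\in[t,t(1+\beta)]$ vary, $w$ ranges over a fixed compact subset $L$ of the interior of $K_\sigma$. This set is symmetric about the real axis.

The generating function of $Q_{\tau',\nu'}$ at $z$ equals
$$\frac{1-\rho}2(1+Rw)+\frac\alpha{1-w}+f(w),\tag{8}$$
where
$$f(w)=\frac{1-\rho}2\big((Rw)^\theta-Rw\big)+\alpha\Big(\frac\theta{1-w^\theta}-\frac1{1-w}\Big).$$

We claim that $|f|\le C\eta$ on $\mathbb D'$. For the first term, differentiate in $\theta$. In the second term, the two poles at $w=1$ cancel. Indeed, with $w=e^{-\xi}$ and $B(\xi)=\xi/(1-e^{-\xi})$, the bracket equals $(B(\theta\xi)-B(\xi))/\xi$. The derivative $B'$ is bounded on $\{\operatorname{Re}\xi\ge0,\ |\operatorname{Im}\xi|\le3\pi/2\}$, which proves the claim. These expressions also show that $f$ has the boundary continuity required in Lemma 2.

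Apply Lemma 2 to $f/(C\eta)$, and choose $\lambda$ so that the resulting bound $C'\eta e^{\lambda\omega(\sigma)}$ on the coefficients equals $\alpha$. This $\lambda$ is nonnegative if $\eta_0$ is small. We obtain a series $h$ with
$$|h_k|\le\alpha,\qquad\sup_L|f-h|\le\alpha e^{-\lambda}\le C\eta^{1/\omega(\sigma)}\le C\eta^a.$$
Since $f(\bar w)=\overline{f(w)}$, we may replace each $h_k$ by its real part.

**Step 3: the second law.** Define the nonnegative weights
$$\tilde\nu_k=\tfrac{1-\rho}2\mathbf 1_{k\le1}+(\alpha+h_k)R^{-k}.$$
The sum $\sum_k\tilde\nu_ke^{\tau k(z-1)}$ is the expression (8) with $h$ in place of $f$. Taking $z=1$ shows that the total mass of $\tilde\nu$ is $1+O(\eta^a)$. Let $\nu$ be $\tilde\nu$ divided by its mass.

We have $\tilde\nu_0,\tilde\nu_1\ge3/8$ and $\sum k^2\tilde\nu_k\le3/4$. So $\nu\in\mathcal A_1$ if $\eta_0$ is small.

The expression (8) is bounded on $|z|\le r$. Hence the generating functions of $Q_{\tau,\nu}$ and $Q_{\tau',\nu'}$ differ there by $O(\eta^a)$. By (7) and Parseval's identity on $|z|=r$,
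$$\chi^2(Q_{\tau,\nu}\|Q_{\tau',\nu'})\le C\sum_x\big(Q_{\tau,\nu}(x)-Q_{\tau',\nu'}(x)\big)^2r^{2x}\le C\eta^{2a}.\qquad∎$$

### B.4 Proof of Theorem 1

Write $\|A\|^2=(IJ)^{-1}\sum A_{ij}^2$.

**Lemma 3.** *Let $O\in[t,T]^{I\times J}$, and let the counts follow the model with tolerance $b$. Suppose that $\mathcal N\subset[t,T]^{I\times J}$ contains some $O^*$ with $\|O^*-O\|\le\zeta$. Then the estimator (3) satisfies*
$$\mathbf E\|\widehat O-O\|^2\le C\Big(\frac{1+\log|\mathcal N|}{IJ}+b^2+\zeta\Big)^{1/a}.$$

*Proof.* We first show that every element of $\mathcal Q_\tau$ is within $\ell^1$ distance $C|\tau-\tau'|^{1/2}$ of $\mathcal Q_{\tau'}$. We may assume $M|\tau-\tau'|<t/2$. Send each $k$ to the integer $k'$ nearest to $k\tau/\tau'$. This map fixes $0,\dots,M$, so it sends $\mathcal A$ into $\mathcal A$. Moreover $|k'\tau'-k\tau|\le\min(T,k|\tau-\tau'|)$, so $(k'\tau'-k\tau)^2\le Tk|\tau-\tau'|$. The claim follows from the Hellinger bound
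$$\|\mathrm{Poisson}(x)-\mathrm{Poisson}(y)\|_1\le2|\sqrt x-\sqrt y|\le2|x-y|/\sqrt x.\tag{9}$$

Let $e_{ij}$ be the distance from the law of $X_{ij}$ to $\mathcal Q_{O^*_{ij}}$, and put $W^2=\sum e_{ij}^2$. By the claim, $W^2\le CIJ(b^2+\zeta)$.

Let $B\in\mathcal N$ satisfy $d=d(O^*,B)>2W$. The Cauchy–Schwarz inequality gives $\mathbf ES(O^*,B)\ge d^2-dW\ge d^2/2$. By Hoeffding's inequality, $\mathbf P(S(O^*,B)\le0)\le e^{-d^2/8}$. A union bound and integration give
$$\mathbf E\,\mathrm{crit}(O^*)^2\le4W^2+8\log|\mathcal N|+8.$$

One of $S(O^*,\widehat O)$ and $S(\widehat O,O^*)$ is nonpositive. Since $\widehat O$ minimizes the criterion, $d(\widehat O,O^*)\le\mathrm{crit}(O^*)$. As $a>1$, Jensen's inequality gives
$$\mathbf E\|\widehat O-O^*\|^2\le C\big(\mathbf E\,d(\widehat O,O^*)^2/(IJ)\big)^{1/a}.$$
Finally, $\|O^*-O\|^2\le\min(\zeta,T)^2\le C\zeta^{1/a}$. ∎

**Upper bound.** Every $O\in\mathcal O_H$ can be written $UV^\top$, where $U$ and $V$ have $H$ columns, $U$ has operator norm at most $1$, and $V$ has Frobenius norm at most $T\sqrt{IJ}$. By the usual volume bound, these two balls can be covered at relative radius $1/n$ with $(3n)^{HI}$ and $(3n)^{HJ}$ of their points. The products are the centers of balls of $\|\cdot\|$-radius $2T/n$ which cover $\mathcal O_H$.

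Form $\mathcal N$ by choosing one element of $\mathcal O_H$ in each ball that meets it. Then $\zeta=4T/n$ is admissible, and $\log|\mathcal N|/(IJ)\le2\log(3n)/n$. Lemma 3 bounds the risk by $C(\log(3n)/n+b^2)^{1/a}$. Take $a$ close to $1/\omega(t)$.

**Lower bound.** We use Assouad's argument. By symmetry, assume $I\le J$. Fix $a<1/\omega(t)$ and let $\eta=c_1n^{-1/(2a)}$, with $c_1$ small. Proposition 1(b) gives $Q_0\in\mathcal Q_t$ and $Q_1\in\mathcal Q_{t+\eta}$ with $\chi^2(Q_0\|Q_1)\le C\eta^{2a}$.

Split the species into $H$ groups of size at most $2n$, and let $h(i)$ be the group of species $i$. For $\xi\in\{0,1\}^{H\times J}$, set $O_{ij}=t+\eta\,\xi_{h(i)j}$ and give $X_{ij}$ the law $Q_{\xi_{h(i)j}}$. Each such matrix belongs to $\mathcal O_H$.

Changing one bit of $\xi$ changes at most $2n$ count laws. The two joint laws then have $\chi^2$ divergence at most $(1+C\eta^{2a})^{2n}-1\le1$, and so total variation distance at most $1/2$. For any estimator and any cell, the mean squared error averaged over the bit governing that cell is therefore at least $\eta^2/8$. Averaging over $\xi$ gives $\mathcal R\ge cn^{-1/a}$.

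Next take $\eta=c_1b^{1/a}$, so that $\|Q_0-Q_1\|_1\le b$. Independent counts with law $Q_1$ are then compatible with both constant matrices $t$ and $t+\eta$. Thus $\mathcal R\ge\eta^2/4$. Combine the two bounds and take $a$ close to $1/\omega(t)$. ∎

**Proof of (4).** The variables $X_{ij}/O_{ij}-N_{ij}$ are independent and centered, with variance at most $\sqrt\mu/t$. Their column means contribute $O(I^{-1/2})$. The remaining error in a cell is at most $t^{-2}X_{ij}|\widehat O_{ij}-O_{ij}|$. Since $\mathbf EX_{ij}^2\le C$, the Cauchy–Schwarz inequality and Theorem 1 finish the proof. ∎

### B.5 Proof of Theorem 2

Put $\vartheta=1/\tau$.

**Upper bounds.** If $\widehat\vartheta\in[1/T,1/t]$ is independent of $X_0$, then
$$\mathbf E(X_0\widehat\vartheta/N_0-1)^2=\mathbf E(\tau\widehat\vartheta-1)^2+\frac{\mathbf E(\tau\widehat\vartheta)^2}{\tau N_0}=\mathbf E(\tau\widehat\vartheta-1)^2+O(1/I).$$

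For (ii), apply Lemma 3 to $X_1,\dots,X_I$, with $J=1$. Take as candidates the constant vectors on a grid of mesh $1/I$ in $[t,T]$. The resulting $\widehat\tau$ has mean squared error $O((\log I/I)^{1/a})$, for any fixed $a>1/\omega(t)$. Use $\widehat\vartheta=1/\widehat\tau$.

For (i), write $X_+=\sum_{i\ge1}X_i$, $Y_+=\sum_{i\ge1}Y_i$ and $\bar\nu=\mathbf EN_1\ge\delta$. Fix $\kappa\in(0,1)$. By Chebyshev's inequality, $X_+\ge(1-\kappa)\tau I\bar\nu$ outside an event of probability $O(1/(\kappa^2I))$. Also
$$\mathbf E(\tau Y_+-sX_+)^2=I\bar\nu\,\tau s(\tau+s).$$
Projection only decreases the error, so the estimator (5) satisfies
$$\mathbf E(\tau\widehat\vartheta-1)^2\le\frac{1+s/\tau}{(1-\kappa)^2\,m}+O\Big(\frac1{\kappa^2I}\Big).$$
Since $m=o(I)$ uniformly and $\kappa$ is arbitrary, its normalized worst-case risk is at most $1+o(1)$.

**Lower bounds.** Fix $a\in(1/2,1/\omega(t))$ and a sequence $\ell\to0$. Let $\tau$ range over $[t,t+\ell]$. Apply Proposition 1(b) to the total intensities $\tau+s\le t+\ell+s$. This gives one reference law $\nu'$ and laws $\nu_\tau\in\mathcal A_1$ such that
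$$\chi^2(Q_{\tau+s,\nu_\tau}\|Q')\le C\ell^{2a},\qquad Q'=Q_{t+\ell+s,\nu'}.$$
By the Cauchy–Schwarz inequality, the means of these count laws differ by $O(\ell^a)$. So the survey sizes satisfy $m(\nu_\tau)=(1+o(1))m'$ uniformly, where $m'=m(\nu')$.

At the parameter $\tau$, use the abundance law $\nu_\tau$ and $N_0=\lceil\Lambda/\tau\rceil$, with $\Lambda=I^4$. The totals $Z_i=X_i+Y_i$ are independent with law $Q_{\tau+s,\nu_\tau}$. Given the totals, the $Y_i$ are independent $\mathrm{Binomial}(Z_i,p)$ variables, with $p=s/(s+\tau)$.

Define an auxiliary experiment with the same binomial step, but with $Z_i\sim Q'$ and $X_0\sim\mathrm{Poisson}(\Lambda)$. By the bound above and (9), the two experiments are, for every $\tau$, within $\ell^1$ distance
$$\Delta_I=\big((1+C\ell^{2a})^I-1\big)^{1/2}+C\Lambda^{-1/2}.$$
In the auxiliary experiment, only $p$ depends on the parameter. Since $p/(1-p)=s\vartheta$, the Fisher information for $\vartheta$ is
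$$I\,\mathbf E Z_1\;p(1-p)\,\tau^2=(1+o(1))\,m't^2.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error from below by the reciprocal of the sum of the average Fisher information and the information of the prior. We apply it with a squared-cosine prior on the range $[1/(t+\ell),1/t]$ of $\vartheta$. This prior vanishes at the endpoints and has information $O(\ell^{-2})$.

Given any estimator $\widehat N_0$, let $\widehat\vartheta$ be the projection of $\widehat N_0/\Lambda$ onto that range. Its squared error is $O(\ell^2)$. Returning to the true experiment therefore gives
$$\sup_\tau\mathbf E(\widehat\vartheta-\vartheta)^2\ge\frac1{(1+o(1))m't^2+C\ell^{-2}}-C\ell^2\Delta_I.\tag{10}$$
Moreover,
$$|\widehat N_0/N_0-1|\ge\frac{|\widehat\vartheta-\vartheta|-\Lambda^{-1}}{t^{-1}+\Lambda^{-1}}.\tag{11}$$
The terms $\Lambda^{-1}$ are negligible in both cases below.

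If $\gamma>\omega(t)$, choose $a\in(1/\gamma,1/\omega(t))$ and $\ell=I^{-\gamma/2}\log I$. Then $\ell^{-2}=o(m')$, and $\Delta_I$ decays polynomially, so $m'\ell^2\Delta_I\to0$. Formulas (10) and (11) give $\liminf V_I\ge1$.

If $\gamma\le\omega(t)$, choose $\ell=(I\log I)^{-1/(2a)}$. Then $\Delta_I\to0$ and $m'=o(\ell^{-2})$. The same formulas give $V_I\ge cI^\gamma(I\log I)^{-1/a}$. Let $a$ increase to $1/\omega(t)$. ∎
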